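\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\alg}{\textsc{HNC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\off}{\mathcal{A}}
\newcommand{\tok}{\mathcal{P}}
\newcommand{\mrg}{\mathcal{M}}
\newcommand{\set}[2]{\{#1\,|\,#2\}}

\title{A Hierarchical Nearest Neighbour Approach to\\ Online Sum-Radii Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is about online sum-radii clustering in general metric spaces. Fotakis and Koutris showed that the randomised competitive ratio on $T$ points lies between $\Omega(\log\log T)$ and $\bo(\log T)$, and left this exponential gap open. We close it with an $\bo(\log\log T)$-competitive algorithm. The main step is to round a fractional solution online, losing only a constant factor, by means of the hierarchical nearest neighbour rule that Pasteris, Hicks and Mavroudis designed for contextual bandits. The algorithm handles arbitrary ball costs and penalties. It also improves the ratio for online broadcast range assignment from $\bo(\log T)$ to a randomised $\bo(\log\log T)$. For both problems we prove a matching lower bound in Euclidean space.
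\end{abstract}

\section{Introduction}

We study the online sum-radii clustering problem. Points of a metric space, called \emph{demands}, arrive one per trial for $T$ trials. Each must be placed, on arrival, in an open cluster. A cluster is a ball whose centre and radius are fixed when it is opened, and its cost is a fixed opening cost plus its radius. The difficulty is that the right radius varies from place to place and is known only in hindsight.

Offline, the problem has a constant-factor approximation \cite{CP}. Online, a constant competitive ratio is possible on the line \cite{CEIL}. General metric spaces were treated by Fotakis and Koutris \cite{FK}, who proved that the deterministic ratio is $\Theta(\log T)$. For randomised algorithms they gave a lower bound of $\Omega(\log\log T)$, on tree metrics, but their upper bound remained $\bo(\log T)$. They did obtain $\bo(\log\log T)$ for a fractional relaxation, and left open whether an integral algorithm can do the same. We know of no later improvement for general metric spaces.

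We show that the randomised ratio is $\Theta(\log\log T)$. Our algorithm, \alg\ (hierarchical neighbour cover), solves a more general problem. It is offered an arbitrary family of balls with arbitrary costs, and may stretch the radius of each ball that it buys by a constant factor. It needs no knowledge of $T$ and makes no assumption on the metric. The solution that we compare against may also hold out any set of demands and pay penalties for them.

The same result applies to the online broadcast range-assignment problem of de Berg, Markovic and Umboh \cite{BMU}. They gave a deterministic $\bo(\log T)$-competitive algorithm for general metric spaces, which is the best bound known to us. We show that the randomised ratio of this problem is also $\Theta(\log\log T)$.

The tool behind these results is the \emph{hierarchical nearest neighbour} rule of Pasteris, Hicks and Mavroudis \cite{PHM}. In that rule every trial is stored at a single level, and every level has a radius. A new trial looks for the finest level at which its nearest neighbour is within the radius. It takes that neighbour as its parent and is stored one level finer. In \cite{PHM} this lets a bandit algorithm work at different radii in different parts of the space. We make one change: each trial draws a random level below which it may not look. A trial that then finds no parent becomes a root, and only roots buy balls in our rounding. Section \ref{issuesec} explains why this helps. The rule itself is related to the structures of \cite{KL} and \cite{Sli}.

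Several other ingredients are borrowed. Our fractional solution uses the multiplicative updates of \cite{AAABN}, as do \cite{Mey} and \cite{FK}. Tripling the radius of a largest ball is the classical covering argument, used for sum-radii clustering in \cite{CP}. Rounding with exponential clocks appears in \cite{BNS}. Buying the cheapest member of a neighbourhood, and charging it to the whole neighbourhood, comes from \cite{STA}. The random block structure in our lower bound is Meyerson's hard instance for the parking permit problem \cite{Mey}, which we place randomly in Euclidean space.

\section{The Issue with Independent Rounding}\label{issuesec}

This section is motivation only and is not used in the proofs. Suppose that we hold a fractional solution: a weighted family of balls in which each demand is covered with total weight one. The usual rounding buys each ball independently, with probability $\beta$ times its weight. When the weights are small, a demand is missed with probability about $e^{-\beta}$.

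Take $T$ demands at pairwise distance $\sqrt{T}$, with unit opening cost and all the weight on balls of radius $\sqrt T$. The fractional cost is about $\sqrt{T}$. Giving each missed demand its own cluster costs about $e^{-\beta}T$, which forces $\beta$ to be of order $\log T$. In this example we should instead buy one large ball at the first miss. However, the weight may be split evenly between $\log T$ different radii. Buying a ball of any one of these radii then costs $\log T$ times what the fractional solution spent on that radius.

When the balls are nested there is a remedy. We go through the radii from coarse to fine and divide each probability by $g$, the weight that we have not yet seen. A small ball is then chosen with an inflated probability, but only in the rare event that no coarser ball was chosen. In a general metric space this argument breaks down, because the demands in one small ball lie in different coarse balls. Each demand has its own rare event, and there can be so many demands that one of the events nearly always occurs. Embedding the space in a random tree would restore nesting, but such an embedding can itself lose a factor of $\Omega(\log T)$ \cite{Bar}.

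Hierarchical nearest neighbour removes this union of events. Suppose that one demand in the small ball chooses a coarser ball. Whether or not it buys anything, it is stored at a level no finer than that of the small ball. Every later demand that chooses the small ball therefore finds a parent and pays nothing. So, for each value of $g$ up to a factor of two, only the \emph{first} demand matters. Since radii halve along each edge of the forest, a demand stays close to its root however many such hand-overs separate them.

\section{Problem Description}\label{probsec}

Our general problem is a game played by \emph{Nature} and \emph{Learner} in a metric space $(\mathcal{X},\Delta)$. An \emph{offer} $b$ consists of a centre $z_b\in\mathcal{X}$, a radius $r_b>0$ and a cost $c_b>0$. Before play starts Nature fixes, for every trial $t\in[T]:=\{1,\dots,T\}$:
\begin{itemize}
\item A \emph{demand} $x_t\in\mathcal{X}$.
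\item A \emph{penalty} $\pi_t\in(0,\infty]$.
\item A non-empty set $\off_t$ of offers, each satisfying $\Delta(x_t,z_b)\leq r_b$. Only finitely many of them may cost less than any given amount.
\end{itemize}
The same offer may appear on many trials. Learner does not know $T$. Trial $t$ runs as follows:
\begin{enumerate}
\item Learner is shown $x_t$, $\pi_t$ and $\off_t$.
\item Learner may buy any offers in $\off_1\cup\dots\cup\off_t$, paying their costs.
\item Learner must \emph{serve} the trial. That is, it must either pay $\pi_t$ or own an offer $b$ with $\Delta(x_t,z_b)\leq27r_b$.
\end{enumerate}
Learner's cost is the total that it pays. We have not optimised the stretch of $27$, but some stretch is essential. In the incidence graph of any set system each set is a ball of radius one, and its non-members are at distance at least three from the centre. With a stretch below three the game would therefore contain online set cover.

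Now fix a constant $\alpha>0$. We will use the game to solve two problems in which no stretch is allowed.
\begin{itemize}
\item \emph{Sum-radii clustering.} Opening a ball of radius $r\geq0$, with any centre, costs $f+r^\alpha$, where $f>0$ is given. At the end of trial $t$ some open ball must contain $x_t$. The optimum is the least cost of a family of balls covering all the demands. The problem of \cite{FK} is the case $\alpha=1$.
\item \emph{Range assignment} \cite{BMU}. A source $x_0$ is given and the points $x_0,x_1,\dots,x_T$ are distinct. Each point has a range, which starts at zero and can only be increased. At the end of trial $t$ the point $x_t$ must be within the range of an earlier point. The cost is the sum of the $\alpha$-th powers of the final ranges. The optimum is the least cost of an assignment in which each $x_t$, for $t\in[T]$, is within the range of an earlier point.
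\end{itemize}
The \emph{competitive ratio} of a randomised algorithm is the supremum, over all inputs of at most $T$ trials fixed in advance, of its expected cost divided by the optimum. All logarithms are to base two.

\section{The Algorithm}

The algorithm \alg\ has no parameters. It maintains a growing set of \emph{tokens}, which form its fractional solution. A token $e$ refers to an offer, whose centre, radius and cost we write as $z_e$, $r_e$ and $c_e$. It has a \emph{weight} $y_e>0$, which never changes. When it is created it also receives a \emph{clock} $\xi_e$, drawn independently from the exponential distribution of rate $y_e$.

The \emph{class} of an offer or token of cost $c$ is $\lceil\log c\rceil$. The \emph{level} of a token $e$ is $\ell_e:=\lceil\log r_e\rceil$. Higher levels are coarser, which reverses the convention of \cite{PHM}.

At the start of trial $t$ let $\tok_t$ be the set of existing tokens $e$ with $\Delta(x_t,z_e)\leq3r_e$. We call the trial \emph{light} if $\sum_{e\in\tok_t}y_e<1$ and \emph{heavy} otherwise.

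On a light trial $t$ we serve the demand directly and create tokens:
\begin{enumerate}
\item $\kappa_t\leftarrow\min\big(\pi_t\,,\,\min\set{c_b}{b\in\off_t}\big)$
\item Serve the trial at cost $\kappa_t$, by paying the penalty or buying a cheapest offer in $\off_t$.
\item $\off'_t\leftarrow\set{b\in\off_t}{c_b\leq t^2\kappa_t}$
\item For each class $i$ occurring in $\off'_t$, take an offer of largest radius among those of class $i$ in $\off'_t$. Create a token for it with weight
\[
\frac{\kappa_t}{2^i}\left(w_{t,i}+\frac{1}{(1+i-\lceil\log\kappa_t\rceil)^2}\right)
\]
where $w_{t,i}$ is the total weight of the tokens of class $i$ in $\tok_t$.
\end{enumerate}

On a heavy trial $t$ we create no tokens. For all integers $j$ define:
\[
Y_t(j):=\sum_{e\in\tok_t\,:\,\ell_e=j}y_e\qquad;\qquad g_t(j):=1-\sum_{j'>j}Y_t(j')
\]
We choose a token $e_t$ and store the trial at an integer level $d_t$, as follows:
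\begin{enumerate}
\item Let $k_t$ be the largest integer $j$ with $Y_t(j)\geq g_t(j)/2$.
\item Say that a token $e\in\tok_t$ \emph{fires} if $\ell_e>k_t$ and $\xi_e\leq4/g_t(\ell_e)$.
\item If some token fires, let $e_t$ be a firing token of highest level. Otherwise let $e_t$ be a cheapest token of level $k_t$ in $\tok_t$. Set $h_t\leftarrow\ell_{e_t}$.
\item For all $d\geq h_t$ set $\mathcal{H}_d\leftarrow\set{s<t}{s\text{ is heavy and }d_s=d}$.
\item For each non-empty $\mathcal{H}_d$ let $s_d$ minimise $\Delta(x_s,x_t)$ over $s\in\mathcal{H}_d$.
\item If there is some $d\geq h_t$ with $\Delta(x_{s_d},x_t)\leq6\cdot2^d$, let $\delta$ be the least such $d$. Set $p_t\leftarrow s_\delta$ and $d_t\leftarrow\delta-1$, and buy nothing.
\item Otherwise call $t$ a \emph{root}, set $d_t\leftarrow h_t$, and buy the offer of $e_t$.
\end{enumerate}
Steps 4 to 6 are the rule of \cite{PHM}, restricted to levels at least $h_t$. Trial $t$ creates $\bo(1+\log t)$ tokens. Apart from the search through $\off_t$, it therefore takes $\tilde{\bo}(t)$ distance evaluations and arithmetic operations.

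\section{Performance}

A \emph{comparator} consists of a set $\mrg\subseteq[T]$ of held-out trials together with an offer $b_t\in\off_t$ for each $t\in[T]\setminus\mrg$. Given a comparator we define:
\[
\mathcal{B}:=\set{b_t}{t\in[T]\setminus\mrg}\qquad;\qquad n_b:=|\set{t\in[T]\setminus\mrg}{b_t=b}|
\]
The comparator is unknown to the algorithm.

\begin{theorem}\label{mainth}
\alg\ serves every trial. For every comparator, the expected cost of \alg\ is at most:
\[
73\sum_{t\in\mrg}\pi_t+584\sum_{b\in\mathcal{B}}c_b\log(3+\log n_b)
\]
\end{theorem}

The bound is local. The factor paid for an offer depends only on the number of trials that use it, and held-out trials incur only a constant factor. When stretching a ball increases its cost by at most a constant factor, the stretch can be absorbed into the cost. This gives the following.

\begin{theorem}\label{ratioth}
For every constant $\alpha>0$, sum-radii clustering and range assignment both have randomised algorithms with competitive ratio $\bo(\log\log T)$ in every metric space. The hidden constant depends only on $\alpha$.
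\end{theorem}

\section{When in Euclidean Space}

Theorem \ref{ratioth} cannot be improved even when the space is $\R^D$ with the euclidean metric.

\begin{theorem}\label{lowerth}
Fix $D\in\mathbb{N}$ and $0<\alpha<D$. Every randomised algorithm for sum-radii clustering in $\R^D$ has competitive ratio $\Omega(\log\log T)$. If $1<\alpha<D$ then the same holds for range assignment.
\end{theorem}

Since we may choose any $D>\alpha$, the randomised ratio in general metric spaces is $\Theta(\log\log T)$ for sum-radii clustering with any $\alpha>0$, and for range assignment with any $\alpha>1$. In the plane it is $\Theta(\log\log T)$ for the problem of \cite{FK}, and for range assignment with $1<\alpha<2$. The condition $\alpha<D$ cannot be weakened to $\alpha\leq D$. Constant ratios are known for sum-radii clustering when $\alpha=D=1$ \cite{CEIL} and for range assignment when $\alpha=D=2$ \cite{BMU}.

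\section{Proof of Theorem \ref{mainth}}

The creation of tokens never depends on the clocks. Hence the tokens, their weights, the sets $\tok_t$, the division into light and heavy trials, and the values $Y_t(j)$, $g_t(j)$ and $k_t$ are all deterministic. We use this throughout. We first show that every trial is served, then bound the cost of the heavy trials by that of the tokens, and finally bound the tokens by the comparator.

\begin{lemma}\label{gaplem}
For every heavy trial $t$ the integer $k_t$ exists. We have $0<g_t(j)\leq1$ for all $j\geq k_t$, and $Y_t(k_t)>0$.
\end{lemma}

\begin{proof}
For all large enough $j$ we have $Y_t(j)=0$ and $g_t(j)=1$. Since $t$ is heavy, for all small enough $j$ we have $g_t(j)\leq0=Y_t(j)$. So $k_t$ exists. For $j>k_t$ we have $g_t(j-1)=g_t(j)-Y_t(j)>g_t(j)/2$, so downward induction gives $g_t(j)>0$ for all $j\geq k_t$. Finally $Y_t(k_t)\geq g_t(k_t)/2>0$.
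\end{proof}

\begin{definition}
Arrange the heavy trials in a forest by making $p_t$ the parent of each heavy trial $t$ that is not a root.
\end{definition}

By step 6 we have $p_t<t$, $d_{p_t}=d_t+1$ and $\Delta(x_t,x_{p_t})\leq6\cdot2^{d_{p_t}}$.

\begin{lemma}\label{servelem}
Every trial is served.
\end{lemma}

\begin{proof}
Light trials are served explicitly. Let $t$ be heavy, let $u\leq t$ be the root of its tree, and let $e:=e_u$. The proper ancestors of $t$ are stored at distinct levels, all at most $d_u$. Since $d_u=\ell_e$ and $2^{\ell_e}<2r_e$, the triangle inequality gives:
\[
\Delta(x_t,x_u)\leq\sum_{d\leq d_u}6\cdot2^d=12\cdot2^{\ell_e}<24r_e
\]
As $e\in\tok_u$ we have $\Delta(x_u,z_e)\leq3r_e$, so $\Delta(x_t,z_e)\leq27r_e$. The offer of $e$ was bought on trial $u$.
\end{proof}

\begin{lemma}\label{blocklem}
Let $s<t$ be heavy trials and let $e\in\tok_s\cap\tok_t$. Suppose that $t$ is a root with $h_t=\ell_e$. Then $h_s\leq\ell_e$. If $s$ is also a root then $h_s<\ell_e$.
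\end{lemma}

\begin{proof}
Both $x_s$ and $x_t$ are within $3r_e$ of $z_e$, so $\Delta(x_s,x_t)\leq6\cdot2^{\ell_e}$. If we had $d_s\geq\ell_e=h_t$ then the level $d:=d_s$ would pass the test in step 6 of trial $t$, and $t$ would not be a root. Hence $d_s\leq\ell_e-1$. Steps 6 and 7 always give $d_s\geq h_s-1$, and give $d_s=h_s$ when $s$ is a root. Both claims follow.
\end{proof}

\begin{lemma}\label{problem}
Let $t$ be heavy and let $j\geq k_t$. The event $h_t\leq j$ depends only on the clocks of tokens of level greater than $j$, and:
\[
\pr[h_t\leq j]\leq g_t(j)^2
\]
\end{lemma}

\begin{proof}
The event holds exactly when no token of level greater than $j$ fires on trial $t$, which gives the first claim. For $j'>j$ we have $Y_t(j')/g_t(j')\in[0,1/2)$, and $e^{-2v}\leq1-v$ for all $v\in[0,1/2]$. Since the clocks are independent:
\[
\pr[h_t\leq j]=\prod_{j'>j}\exp\left(-\frac{4Y_t(j')}{g_t(j')}\right)\leq\prod_{j'>j}\left(1-\frac{Y_t(j')}{g_t(j')}\right)^2=\prod_{j'>j}\left(\frac{g_t(j'-1)}{g_t(j')}\right)^2
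\]
The last product telescopes to $g_t(j)^2$.
\end{proof}

\begin{definition}
Each root $t$ \emph{charges} tokens as follows:
\begin{itemize}
\item If $h_t>k_t$ then it charges $c_{e_t}$ to the token $e_t$.
\item If $h_t=k_t$ then it charges $2c_ey_e/g_t(k_t)$ to every token $e\in\tok_t$ of level $k_t$.
\end{itemize}
\end{definition}

\begin{lemma}\label{coverlem}
The charges made by a root $t$ sum to at least $c_{e_t}$.
\end{lemma}

\begin{proof}
This is immediate when $h_t>k_t$. Otherwise $e_t$ is a cheapest token among those charged, so the sum is at least $2c_{e_t}Y_t(k_t)/g_t(k_t)$. This is at least $c_{e_t}$ by the definition of $k_t$.
\end{proof}

\begin{lemma}\label{oncelem}
Each token is charged by at most one root.
\end{lemma}

\begin{proof}
A root $t$ that charges $e$ has $e\in\tok_t$ and $h_t=\ell_e$. By Lemma \ref{blocklem} there cannot be two such roots.
\end{proof}

\begin{lemma}\label{chargelem}
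The expected charge to a token $e$ is at most $24c_ey_e$.
\end{lemma}

\begin{proof}
For each integer $a\geq0$ let $\mathcal{T}_a$ be the set of heavy trials $t$ with:
\[
e\in\tok_t\qquad;\qquad k_t\leq\ell_e\qquad;\qquad 2^{-a-1}<g_t(\ell_e)\leq2^{-a}
\]
These sets are deterministic. By Lemma \ref{gaplem}, any root that charges $e$ lies in one of them. Fix $a$ with $\mathcal{T}_a\neq\emptyset$ and let $s:=\min\mathcal{T}_a$.

Suppose that some $t\in\mathcal{T}_a$ charges $e$. Then $h_s\leq\ell_e$. When $t=s$ this holds because $h_t=\ell_e$, and when $t>s$ it holds by Lemma \ref{blocklem}. If $h_t>k_t$ then the charge is $c_e$ and the token $e$ fired, so that $\xi_e\leq4/g_t(\ell_e)\leq2^{a+3}$. If $h_t=k_t$ then the charge is at most $2^{a+2}c_ey_e$. By Lemma \ref{oncelem}, the total charge to $e$ from $\mathcal{T}_a$ is therefore at most:
\[
c_e\,\mathbf{1}[h_s\leq\ell_e]\left(\mathbf{1}[\xi_e\leq2^{a+3}]+2^{a+2}y_e\right)
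\]
By Lemma \ref{problem} the event $h_s\leq\ell_e$ is independent of $\xi_e$ and has probability at most $4^{-a}$. Also $\pr[\xi_e\leq2^{a+3}]\leq2^{a+3}y_e$. So the expected charge from $\mathcal{T}_a$ is at most $12\cdot2^{-a}c_ey_e$. We finish by summing over $a\geq0$.
\end{proof}

\begin{definition}
Let $S$ be the sum of $\kappa_t$ over all light trials $t$.
\end{definition}

\begin{lemma}\label{tokenlem}
The sum of $c_ey_e$ over all tokens $e$ is at most $3S$.
\end{lemma}

\begin{proof}
The tokens created on a light trial $t$ have distinct classes $i\geq\lceil\log\kappa_t\rceil$. A token of class $i$ has cost at most $2^i$, and $\sum_iw_{t,i}<1$ because $t$ is light. These tokens therefore contribute at most:
\[
\kappa_t\left(\sum_iw_{t,i}+\sum_{m\geq1}\frac{1}{m^2}\right)\leq3\kappa_t\qedhere
\]
\end{proof}

\begin{lemma}\label{offerlem}
Take $b\in\mathcal{B}$ and let $\mathcal{L}$ be the set of light trials $t\notin\mrg$ with $b_t=b$. Then:
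\[
\sum_{t\in\mathcal{L}}\kappa_t\leq8c_b\log(3+\log n_b)
\]
\end{lemma}

\begin{proof}
The trials in $\mathcal{L}$ with $\kappa_t\leq c_b/n_b$ contribute at most $c_b$. Those with $\kappa_t<c_b/t^2$ contribute at most $2c_b$. Let $t_1<\dots<t_m$ be the remaining trials in $\mathcal{L}$. We may assume that $m\geq1$. Let $i$ be the class of $b$ and let $\theta:=(2+\log n_b)^{-2}$.

For each $q\in[m]$ we have $b\in\off'_{t_q}$. So trial $t_q$ creates a token $e$ of class $i$ with $r_e\geq r_b$. For all $q'>q$ we have:
\[
\Delta(x_{t_{q'}},z_e)\leq\Delta(x_{t_{q'}},z_b)+\Delta(z_b,x_{t_q})+\Delta(x_{t_q},z_e)\leq2r_b+r_e\leq3r_e
\]
and hence $e\in\tok_{t_{q'}}$. Let $W_q$ be the total weight of the tokens of class $i$ created on trials $t_1,\dots,t_q$, with $W_0:=0$. We have shown that $w_{t_q,i}\geq W_{q-1}$.

Since $\kappa_{t_q}>c_b/n_b$ we have $1+i-\lceil\log\kappa_{t_q}\rceil\leq2+\log n_b$. The formula for the weights then gives:
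\[
W_q+\theta\geq(W_{q-1}+\theta)\left(1+\kappa_{t_q}/2^i\right)\geq(W_{q-1}+\theta)\,2^{\kappa_{t_q}/2^i}
\]
Here we used $\kappa_{t_q}\leq c_b\leq2^i$ and the fact that $1+v\geq2^v$ on $[0,1]$. Since $t_m$ is light we have $W_{m-1}<1$. Multiplying the inequalities for $q<m$ and taking logarithms gives:
\[
\sum_{q<m}\kappa_{t_q}\leq2^i\log(1+1/\theta)\leq4c_b\log(3+\log n_b)
\]
The trial $t_m$ contributes at most $c_b$. The whole sum is thus at most $4c_b+4c_b\log(3+\log n_b)$, which implies the lemma.
\end{proof}

The light trials cost $S$ in total. By lemmas \ref{coverlem}, \ref{chargelem} and \ref{tokenlem} the heavy trials have expected cost at most $72S$. Since $\kappa_t\leq\pi_t$, Lemma \ref{offerlem} gives:
\[
S\leq\sum_{t\in\mrg}\pi_t+8\sum_{b\in\mathcal{B}}c_b\log(3+\log n_b)
\]
Together with Lemma \ref{servelem} this proves Theorem \ref{mainth}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{ratioth}}

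In both problems we run \alg\ with all penalties infinite, and we take $\mrg=\emptyset$. Every offer is a pair $(x_s,r)$, with centre $x_s$, radius $r$ and cost $r^\alpha$.

\begin{lemma}\label{sumlem}
Sum-radii clustering has a randomised algorithm with ratio $\bo(\log\log T)$.
\end{lemma}

\begin{proof}
Call a radius $r$ \emph{admissible} if $r^\alpha=2^jf$ for an integer $j\geq0$. Let $\off_t$ consist of all $(x_s,r)$ with $s\leq t$, $r$ admissible and $\Delta(x_s,x_t)\leq r$. When \alg\ buys $(x_s,r)$ we open the ball of radius $27r$ about $x_s$. This covers each demand on arrival, at a cost of at most $1+27^\alpha$ times that of \alg.

Assign each demand to one ball of an optimal solution that contains it. Consider such a ball, of radius $\rho$, and let $x_s$ be the first demand assigned to it. Let $r$ be the least admissible radius with $r\geq2\rho$. Then $(x_s,r)\in\off_t$ for every $x_t$ assigned to the ball, and:
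\[
r^\alpha\leq\max\big(f,2(2\rho)^\alpha\big)\leq2^{\alpha+1}(f+\rho^\alpha)
\]
So there is a comparator whose offers cost at most $2^{\alpha+1}$ times the optimum. We apply Theorem \ref{mainth} with $n_b\leq T$.
\end{proof}

\begin{lemma}\label{rangelem}
Range assignment has a randomised algorithm with ratio $\bo(\log\log T)$.
\end{lemma}

\begin{proof}
Let $\off_t$ consist of all $(x_s,2^j)$ with $0\leq s<t$, $j\in\mathbb{Z}$ and $\Delta(x_s,x_t)\leq2^j$. Since the points are distinct, only finitely many of these cost less than any given amount. When \alg\ buys $(x_s,r)$ we raise the range of $x_s$ to $27r$, unless it is already larger. Every offer bought by the end of trial $t$ is centred at a point that precedes $x_t$, so the assignment is feasible. Its cost is at most $27^\alpha$ times that of \alg.

Rounding each positive optimal range up to a power of two gives a comparator whose offers cost at most $2^\alpha$ times the optimum. We again apply Theorem \ref{mainth}.
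\end{proof}

Lemmas \ref{sumlem} and \ref{rangelem} are the two parts of Theorem \ref{ratioth}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{lowerth}}

In this section hidden constants depend only on $\alpha$ and $D$. By scaling we take $f=1$. Fix an integer $K\geq4$ and let $n:=2^K$. We build a random input of $2^{\bo(K)}$ trials on which every deterministic algorithm has expected cost $\Omega(n)$, whilst the expected optimum is $\bo(n/\log K)$.

\begin{definition}
Let $J_1,J_2,\dots$ be independent positive integers with $\pr[J_t>j]=2^{-j}$ for all integers $j\geq0$. Cut $\{1,2,\dots\}$ between $t$ and $t+1$ whenever $J_t>j$, and call the resulting intervals \emph{$j$-blocks}. Let $\sigma_j(t)$ be the first element of the $j$-block containing $t$.
\end{definition}

\begin{definition}
For $j\in[K]$ and $t\in[n]$ let the vectors $u_{j,t}$ be uniform in $[0,1]^D$, independent of each other and of all the $J_t$. Let $a_j:=2^{j/\alpha}$. For $t\in[n]$ define the demand:
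\[
x_t:=\sum_{j\in[K]}a_j\,u_{j,\sigma_{j-1}(t)}
\]
For $0\leq s\leq n$ let $\mathcal{F}_s$ be the $\sigma$-algebra generated by the $J_t$ with $t<s$ and the $u_{j,t}$ with $t\leq s$.
\end{definition}

The demands $x_1,\dots,x_s$ are determined by $\mathcal{F}_s$. Demands in a common $j$-block share all their summands of index greater than $j$, so they form a set of diameter $\bo(2^{j/\alpha})$.

\begin{lemma}\label{futurelem}
There is a constant $C$ such that, for every $0\leq s\leq n$ and every ball $B$ of radius $r$ determined by $\mathcal{F}_s$:
\[
\E\big[\,|\set{t\in[n]}{t>s\,\wedge\,x_t\in B}|\;\big|\;\mathcal{F}_s\big]\leq Cr^\alpha
\]
\end{lemma}

\begin{proof}
For $t>s$ define $j(t):=\min(K,\max(J_s,\dots,J_{t-1}))$, or $j(t):=K$ if $s=0$. If $j(t)=j$ then $\sigma_{j-1}(t)>s$, so $\mathcal{F}_s$ does not involve the vector $u_{j,\sigma_{j-1}(t)}$. Given all the $J_{t'}$ and all the other vectors, $x_t$ is then uniform in a cube of side $a_j$. It lies in $B$ with probability at most $\min(1,(2r/a_j)^D)$.

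Given $\mathcal{F}_s$, the expected number of $t\in(s,n]$ with $j(t)=j$ is at most $2^j$. For $j<K$ this is because $\sum_{m\geq1}(1-2^{-j})^m\leq2^j$, and for $j=K$ it is because $n=2^K$. As $2^j=a_j^\alpha$, the expectation in the lemma is at most:
\[
\sum_{j\,:\,a_j\leq2r}a_j^\alpha+(2r)^D\sum_{j\,:\,a_j>2r}a_j^{\alpha-D}
\]
Since $0<\alpha<D$, both parts are geometric sums whose largest term is at most $(2r)^\alpha$.
\end{proof}

\begin{definition}
Give each $j$-block the price $2^j$. The \emph{value} of a $0$-block is $1$. For $j\geq1$ the value of a $j$-block is the minimum of $2^j$ and the total value of the $(j-1)$-blocks inside it. Let $\mu_j$ be the expected value of the first $j$-block, divided by $2^j$.
\end{definition}

By induction, each block can be partitioned into blocks whose total price equals its value.

\begin{lemma}\label{mulem}
We have $\mu_K\leq8/(\log K-1)$.
\end{lemma}

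\begin{proof}
Take $j\in[K]$. Each cut that ends a $(j-1)$-block also ends a $j$-block with probability $1/2$, independently of the other cuts and of the interiors of the $(j-1)$-blocks. So the value of the first $j$-block, divided by $2^j$, has the form:
\[
\min\big(1,(X_1+\dots+X_N)/2\big)
\]
Here $\pr[N\geq m]=2^{1-m}$, and the $X_i\in[0,1]$ have mean $\mu_{j-1}$ and are independent of each other and of $N$. Since $\E[N]=2$ and $\min(1,v)\leq v-\mathbf{1}[v\geq2]$, we have:
\[
\mu_j\leq\mu_{j-1}-\pr[X_1+\dots+X_N\geq4]
\]
In particular the $\mu_j$ are non-increasing.

Let $m:=\lceil8/\mu_{j-1}\rceil$. The sum $X_1+\dots+X_m$ has mean at least $8$ and variance at most its mean. By Chebyshev's inequality it is at least $4$ with probability at least $1/2$. Also $\pr[N\geq m]\geq2^{-8/\mu_{j-1}}\geq2^{-8/\mu_K}$. Hence $\mu_{j-1}-\mu_j\geq2^{-1-8/\mu_K}$. Summing over $j\in[K]$ and using $\mu_0=1$ gives $1\geq K2^{-1-8/\mu_K}$, which rearranges to the claim.
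\end{proof}

\begin{lemma}\label{pricelem}
The set $[n]$ can be covered by blocks of expected total price $\bo(n/\log K)$.
\end{lemma}

\begin{proof}
The expected number of $K$-blocks that start in $[n]$ is $1+(n-1)2^{-K}\leq2$. Whether a $K$-block starts at $t>1$ depends only on $J_{t-1}$, whilst its value depends only on $J_t,J_{t+1},\dots$ So the expected total value of these blocks is at most $2n\mu_K$. We now apply Lemma \ref{mulem}.
\end{proof}

\begin{lemma}\label{lowsumlem}
For sum-radii clustering on $x_1,\dots,x_n$, the expected optimum is $\bo(n/\log K)$ and every deterministic algorithm has expected cost $\Omega(n)$.
\end{lemma}

\begin{proof}
The demands of a $j$-block fit in one ball of cost $\bo(2^j)$, so the first claim follows from Lemma \ref{pricelem}. A ball of radius $r$ opened on trial $s$ can serve only $x_s$ and later demands. By Lemma \ref{futurelem} it contains at most $1+Cr^\alpha$ of these in expectation, given $\mathcal{F}_s$. It costs $1+r^\alpha$. All $n$ demands must be served, so the expected cost is at least $n/\max(1,C)$.
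\end{proof}

For range assignment we assume that $1<\alpha<D$, so that $D\geq2$. We first present some extra points, which are cheap to reach and give the optimum a centre near every demand.

\begin{definition}
Let $R:=\lceil\sum_{j\in[K]}a_j\rceil$ and $M:=\lceil(D(R+1)^D)^{1/(\alpha-1)}\rceil$. Divide each unit edge of the integer grid in $[0,R]^D$ into $M$ equal parts. The \emph{scaffold} is the set of endpoints of these parts. It is ordered so that the origin, which is the source, comes first and every other point is at distance $1/M$ from an earlier one.
\end{definition}

The scaffold has at most $DM(R+1)^D=2^{\bo(K)}$ points. All the demands lie in $[0,R]^D$, and almost surely they are distinct from each other and from the scaffold.

\begin{lemma}\label{lowrangelem}
For range assignment on the scaffold followed by $x_1,\dots,x_n$, the expected optimum is $\bo(n/\log K)$ and every deterministic algorithm has expected cost $\Omega(n)$.
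\end{lemma}

\begin{proof}
Giving every scaffold point the range $1/M$ serves the scaffold, at a cost of at most $D(R+1)^DM^{1-\alpha}\leq1$. Each demand is within $\sqrt D$ of a scaffold point. So the demands of a $j$-block can all be reached from one scaffold point at cost $\bo(2^j)$. The first claim now follows from Lemma \ref{pricelem}.

Choose a constant $\eta>0$ with $6D\eta+C\eta^\alpha\leq1/2$. Call a demand \emph{fresh} if it is further than $\eta$ from the scaffold and from all earlier demands. As $D\geq2$, every scaffold point has an integer coordinate. So a demand within $\eta$ of the scaffold has a coordinate within $\eta$ of an integer. Given everything except $u_{1,t}$, each coordinate of $x_t$ is uniform in an interval of length $a_1\in(1,2)$, so this has probability at most $6D\eta$. By Lemma \ref{futurelem}, the expected number of pairs of demands within distance $\eta$ is at most $Cn\eta^\alpha$. The expected number of fresh demands is therefore at least $n/2$.

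Round each positive range of the algorithm up to a power of two. Whenever the rounded range of a point changes to a value $r\geq\eta$, record the ball of radius $r$ about that point. The radii recorded at any one point are distinct powers of two. So the sum of $r^\alpha$ over all recorded balls is at most a constant times the cost of the algorithm.

Each fresh demand lies in a ball recorded on or before its own trial. We apply Lemma \ref{futurelem} to each recorded ball, with $s=0$ for those recorded before $x_1$ arrives. The conditional expected number of current or later demands in a recorded ball of radius $r$ is at most $1+Cr^\alpha\leq(\eta^{-\alpha}+C)r^\alpha$. Hence the sum of $r^\alpha$ over the recorded balls has expectation at least $n/(2\eta^{-\alpha}+2C)$, which proves the second claim.
\end{proof}

By conditioning on its random bits, a randomised algorithm also has expected cost $\Omega(n)$ in lemmas \ref{lowsumlem} and \ref{lowrangelem}. So there is a fixed input of $2^{\bo(K)}$ trials on which its expected cost is $\Omega(\log K)$ times the optimum. Taking $K$ to be a small enough constant multiple of $\log T$ proves Theorem \ref{lowerth}. \hfill$\blacksquare$

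\begin{thebibliography}{99}

\bibitem{AAABN}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
The online set cover problem.
\emph{SIAM Journal on Computing}, 2009.

\bibitem{Bar}
Y.~Bartal.
Probabilistic approximation of metric spaces and its algorithmic applications.
In \emph{FOCS}, 1996.

\bibitem{BNS}
N.~Buchbinder, J.~Naor, and R.~Schwartz.
Simplex partitioning via exponential clocks and the multiway cut problem.
In \emph{STOC}, 2013.

\bibitem{CP}
M.~Charikar and R.~Panigrahy.
Clustering to minimize the sum of cluster diameters.
\emph{Journal of Computer and System Sciences}, 2004.

\bibitem{CEIL}
J.~Csirik, L.~Epstein, C.~Imreh, and A.~Levin.
Online clustering with variable sized clusters.
\emph{Algorithmica}, 2013.

\bibitem{BMU}
M.~de~Berg, A.~Markovic, and S.~W. Umboh.
The online broadcast range-assignment problem.
In \emph{ISAAC}, 2020.

\bibitem{FK}
D.~Fotakis and P.~Koutris.
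Online sum-radii clustering.
\emph{Theoretical Computer Science}, 2014. Preliminary version in \emph{MFCS}, 2012.

\bibitem{KL}
R.~Krauthgamer and J.~R. Lee.
Navigating nets: simple algorithms for proximity search.
In \emph{SODA}, 2004.

\bibitem{Mey}
A.~Meyerson.
The parking permit problem.
In \emph{FOCS}, 2005.

\bibitem{PHM}
S.~Pasteris, C.~Hicks, and V.~Mavroudis.
A hierarchical nearest neighbour approach to contextual bandits.
arXiv:2312.09332, 2023.

\bibitem{STA}
D.~B. Shmoys, \'E.~Tardos, and K.~Aardal.
Approximation algorithms for facility location problems.
In \emph{STOC}, 1997.

\bibitem{Sli}
A.~Slivkins.
Contextual bandits with similarity information.
\emph{Journal of Machine Learning Research}, 2014.

\end{thebibliography}

\end{document}
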